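# Counterfactual No-Harm Policy Learning with Multiple Outcomes: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

For one binary outcome, non-negative correlation between the potential outcomes implies that the fraction harmed by a treatment is at most its value under independence. This product bound is the basis of policy learning under the counterfactual no-harm criterion. We ask what remains of it when a person counts as harmed if any of $m$ outcomes gets worse. Independence is then no longer the worst case, and adding the product bounds costs a factor $m$. We prove that, under positive association between the two outcome vectors, the correct factor is of order $\sqrt m$. Specifically, we identify a quantity $v$, at most the independence value, such that the harm is at most $\sqrt m\,v$ for binary outcomes and $e\sqrt m\,v$ for real-valued outcomes. Both constants are optimal for every $m$. When binary outcomes are exchangeable in one arm, the worst ratio of the harm to its independence value is exactly $(\sqrt m+1)/2$. We further derive a policy learning method with a finite-sample no-harm guarantee.

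## 1. Introduction

A policy that improves average outcomes can still harm many individuals. Li et al. (2023) therefore maximize the policy reward subject to a cap on the fraction negatively affected (FNA). The FNA is not identifiable. For a binary outcome, however, they show that non-negative correlation between $Y(0)$ and $Y(1)$ given the covariates implies

$$\mathbb P(Y(0)=1,Y(1)=0\mid X)\le \mathbb P(Y(0)=1\mid X)\,\mathbb P(Y(1)=0\mid X).$$

In words, independence is the worst case.

As they note in closing, a policy that is safe for one outcome may damage others. A trial typically records many symptoms, adverse events and visits, and a patient who is worse off on any of them has been harmed. This leads to our question: *with $m$ outcomes, by how much can positively dependent potential outcomes be more harmful than independent ones?*

The scalar theorem suggests a factor of 1, and the union bound gives a factor of $m$. We show that the answer is of order $\sqrt m$. The reason is that outcomes with small product bounds can be added up cheaply, while those with large product bounds can all be controlled by a single correlation inequality.

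Our contributions are as follows.

- We show that the independence value does not bound the harm, and that imposing the scalar assumption on every monotone composite outcome does not improve the factor $m$.
- We propose an upper bound that never exceeds the union bound or $\sqrt m$ times the independence value, and we prove that this order is optimal.
- We determine exact constants for binary, exchangeable binary and real-valued outcomes.
- We give an estimator of the bound and a policy learning method that controls harm on all outcomes at once.

## 2. Related Work

**Counterfactual Harm and Policy Learning.** Kallus (2022) gives sharp bounds on the FNA without dependence assumptions. The product bound of Li et al. (2023) is the closest result to ours, and is the case $m=1$ of Theorem 5.2. Wu et al. (2024) extend it to a range of correlations and derive its efficient influence function. Scauda et al. (2026) study harm-constrained policies with several treatments, and Jin & Egami (2026) give conformal safety guarantees. For an ordinal outcome, Lu et al. (2018) suggest independence-based bounds, and Mandel & Rodan (2026) show that these can fail under positive dependence. All of these results concern a scalar outcome. For $m$ binary outcomes, applying the product bound outcome by outcome yields the factor $m$, and we know of no earlier improvement.

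**Correlation Inequalities.** Our assumption is the two-block form of weak association (Burton et al., 1986), which is implied by the association of Esary et al. (1967). Theorem 5.2 extends the inequality of Harris (1960) to unions. Van den Berg & Kesten (1985) also compare unions on one and on two independent configurations, but for disjoint occurrences of increasing events. Gladkov (2023) strengthens the Harris inequality in a different direction, for sunflower-shaped partitions. The example behind Remark 5.3 has that shape.

## 3. Preliminaries

### 3.1. Notation and Setup

We observe independent copies of $Z=(X,T,Y)$, with covariates $X$, treatment $T\in\{0,1\}$ and $Y=Y(T)$. Each potential outcome is a vector $Y(t)=(Y_1(t),\dots,Y_m(t))$, and larger values are better. We assume that $(Y(0),Y(1))\perp\!\!\!\perp T\mid X$ and that the propensity $\omega(x)=\mathbb P(T=1\mid X=x)$ is bounded away from 0 and 1. The conditional law of each vector $Y(t)$ is then identified.

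For a policy $\pi:\mathcal X\to[0,1]$, define

$$\mathrm{FNA}(x)=\mathbb P(Y_j(1)<Y_j(0)\text{ for some }j\mid X=x),\qquad \mathrm{FNA}(\pi)=\mathbb E[\mathrm{FNA}(X)\pi(X)].$$

Every bound below is extended from $x$ to $\pi$ in the same way.

The *independence value* $u(x)$ is the same probability computed with $Y(0)$ and $Y(1)$ drawn independently from their conditional laws. It keeps the dependence among outcomes within each arm, and it is identified. For binary outcomes, let $\mu_{tj}(x)=\mathbb E[Y_j(t)\mid X=x]$, and let $u_j(x)=\mu_{0j}(x)\{1-\mu_{1j}(x)\}$ be the product bound for outcome $j$. Clearly $u_j(x)\le u(x)$.

### 3.2. Positive Association

**Assumption 3.1.** For almost every $x$ and all bounded, measurable, coordinatewise non-decreasing $f$ and $g$,

$$\operatorname{Cov}\{f(Y(0)),g(Y(1))\mid X=x\}\ge0.$$

For one binary outcome, this is exactly the assumption of Li et al. (2023). It holds in every *latent factor model*, meaning that, given $X$, all potential outcomes are non-decreasing functions of independent latent variables (Harris, 1960; Esary et al., 1967). The components of a patient's underlying health are an example of such variables.

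The assumption also holds when $Y(0)$ and $Y(1)$ are conditionally independent. It therefore places no restriction on the observed data, and every valid identifiable upper bound is at least $u(x)$.

## 4. Direct Extensions of the Product Bound

### 4.1. The Independence Value Does Not Bound the Harm

**Proposition 4.1.** *For $m=2^d$ binary outcomes, there is a latent factor model with $\mathrm{FNA}(x)=1$ and $u(x)=(3/4)^d$.*

Thus a policy constrained by $u(\pi)\le\lambda$ may harm everyone, however small $\lambda>0$ is.

### 4.2. Outcome-by-Outcome Assumptions Do Not Beat the Union Bound

**Proposition 4.2.** *Let the outcomes be binary.*

*(a) If $Y_j(0)$ and $Y_j(1)$ are non-negatively correlated given $X=x$ for each $j$, then $\mathrm{FNA}(x)\le\sum_ju_j(x)\le m\,u(x)$.*

*(b) The factor $m$ cannot be lowered even if, given $X=x$, both of the following hold:*

- *$\operatorname{Cov}\{Y_j(0),Y_k(1)\}\ge0$ for all $j,k$;*
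- *$\operatorname{Cov}\{f(Y(0)),f(Y(1))\}\ge0$ for every non-decreasing $f:\{0,1\}^m\to\{0,1\}$.*

Our improvement comes from comparing *different* summaries in the two arms: a best result under control with a worst result under treatment.

## 5. Proposed Bounds for Multiple Outcomes

**Lemma 5.1** (Weighted product bound). *For binary outcomes under Assumption 3.1, and any weights $\alpha_j,\beta_j\ge0$, which may depend on $x$, we have $\mathrm{FNA}(x)\le s_{\alpha,\beta}(x)$, where*

$$s_{\alpha,\beta}(x)=\mathbb E\big[\max_j\alpha_jY_j(0)\mid X=x\big]\,\mathbb E\big[\max_j\beta_j\{1-Y_j(1)\}\mid X=x\big]+\sum_j(1-\alpha_j\beta_j)_+u_j(x).$$

To choose the weights, we score each unit by the outcome on which it is most exposed to harm. For general real-valued outcomes, put $a_j(y)=\mathbb P(Y_j(0)>y\mid X=x)$ and $b_j(y)=\mathbb P(Y_j(1)<y\mid X=x)$, and define

$$M_0=\max_jb_j(Y_j(0)),\qquad M_1=\max_ja_j(Y_j(1)),$$

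$$v_t(x)=\mathbb E[M_t\mid X=x],\qquad v(x)=\sqrt{v_0(x)v_1(x)}.$$

These quantities are identified. Given $Y(0)$, an independent copy of $Y(1)$ is worse on some outcome with probability at least $M_0$. Hence $v_0(x)\le u(x)$, likewise $v_1(x)\le u(x)$, and so

$$v(x)\le u(x).\tag{1}$$

For binary outcomes, our proposed bound is

$$s(x)=\min_{0<\theta\le\infty}\Big\{\frac{v(x)^2}{\theta}+\sum_ju_j(x)\Big(1-\frac{u_j(x)}\theta\Big)_+\Big\}.$$

Suprema below range over conditional laws that satisfy Assumption 3.1 and have a positive denominator.

**Theorem 5.2** (Main result 1). *Consider $m$ binary outcomes under Assumption 3.1.*

*(a) We have*

$$\mathrm{FNA}(x)\le s(x)\le\min\Big\{\sum_ju_j(x),\ \sqrt m\,v(x)\Big\}\le\sqrt m\,u(x).$$

*(b) For every $m$,*

$$\sup\frac{\mathrm{FNA}(x)}{v(x)}=\sqrt m,\qquad\frac{\sqrt m+1}2\le\sup\frac{\mathrm{FNA}(x)}{u(x)}\le\sqrt m.$$

*(c) For every $m$, some such law has $\mathrm{FNA}(x)=1/9$ and $u(x)<1/(3\sqrt m)$.*

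Part (c) shows that the order $\sqrt m$ is needed even when harm is common.

*Remark 5.3* (Latent factor models). Restricting to latent factor models does not change the order. In that class $\sup\mathrm{FNA}(x)/v(x)$ is still $\sqrt m$, and $\sup\mathrm{FNA}(x)/u(x)>\sqrt m/2$.

*Remark 5.4* (A Harris inequality for unions). For increasing events $A_j$ and decreasing events $B_j$ under a product measure $P$, part (a) gives

$$P\Big(\bigcup_{j=1}^mA_j\cap B_j\Big)\le\sqrt m\,(P\otimes P)\Big(\bigcup_{j=1}^mA_j\times B_j\Big).$$

The constant relative to $u(x)$ can be found exactly under a symmetry condition that involves only observable laws.

**Theorem 5.5** (Main result 2). *Consider $m$ binary outcomes under Assumption 3.1. If the coordinates of $Y(0)$, or those of $Y(1)$, are exchangeable given $X=x$, then*

$$\mathrm{FNA}(x)\le\frac{\sqrt m+1}{2}\,u(x),$$

*and the constant is optimal for every $m$.*

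An outcome with $K$ levels can be coded by $K-1$ binary outcomes, so Theorem 5.2 gives the factor $\sqrt{m(K-1)}$ for ordinal data. The next result removes the dependence on $K$.

**Theorem 5.6** (Main result 3). *For $m$ arbitrary real-valued outcomes under Assumption 3.1,*

$$\mathrm{FNA}(x)\le e\sqrt m\,v(x)\le e\sqrt m\,u(x),$$

*where $e=2.718\ldots$ For every $m$, $\sup\mathrm{FNA}(x)/v(x)=e\sqrt m$ and $\sup\mathrm{FNA}(x)/u(x)\ge e(\sqrt m+1)/2$.*

## 6. No-Harm Policy Learning with Multiple Outcomes

We return to binary outcomes. Following Li et al. (2023), the reward for a primary outcome $Y_1$, a cost $c$ and $\rho\in[0,1]$ is

$$R(\pi)=\mathbb E\big[\pi(X)\{Y_1(1)-c(X)\}+\rho Y_1(0)\{1-\pi(X)\}\big].$$

Let $\hat R$ be any estimator of $R$, such as their augmented inverse probability weighting estimator.

The weights $\alpha_j=(1-\mu_{1j})/\sqrt\theta$ and $\beta_j=\mu_{0j}/\sqrt\theta$, at the minimizing $\theta$, give $s_{\alpha,\beta}=s$. In practice we estimate them on a separate sample. By Lemma 5.1, errors in the weights can loosen the bound but cannot invalidate it.

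Define two vectors in $\mathbb R^{m+1}$,

$$V_0=\big(\max_j\alpha_jY_j,\ (Y_j)_{j\le m}\big),\qquad V_1=\big(\max_j\beta_j(1-Y_j),\ ((1-\alpha_j\beta_j)_+(1-Y_j))_{j\le m}\big),$$

and let $g_t(x)=\mathbb E[V_t\mid T=t,X=x]$. Then $s_{\alpha,\beta}(x)=\langle g_0(x),g_1(x)\rangle$. With $\hat\omega,\hat g_0,\hat g_1$ also fitted on the separate sample, we use the vector version of the score of Wu et al. (2024):

$$\psi(Z)=\langle\hat g_0,\hat g_1\rangle+\frac{1-T}{1-\hat\omega}\langle V_0-\hat g_0,\hat g_1\rangle+\frac T{\hat\omega}\langle\hat g_0,V_1-\hat g_1\rangle,\qquad\hat s(\pi)=\frac1n\sum_{i=1}^n\psi(Z_i)\pi(X_i).$$

For a margin $\varepsilon$, let $\hat\pi$ solve

$$\max_{\pi\in\Pi}\hat R(\pi)\quad\text{subject to}\quad\hat s(\pi)\le\lambda-\varepsilon.$$

Write $\Delta_t=\hat g_t-g_t$, and define the second-order remainder

$$D(X)=\frac{\omega-\hat\omega}{1-\hat\omega}\langle\Delta_0,\hat g_1\rangle+\frac{\hat\omega-\omega}{\hat\omega}\langle\hat g_0,\Delta_1\rangle-\langle\Delta_0,\Delta_1\rangle.$$

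Let $\mathcal R_n(\Pi)=\mathbb E\sup_{\pi\in\Pi}|n^{-1}\sum_i\epsilon_i\pi(X_i)|$, where the $\epsilon_i$ are independent random signs.

**Theorem 6.1.** *Condition on the separate sample. Suppose that Assumption 3.1 holds, $|\psi|\le B$, the class $\Pi$ is closed under multiplication by constants in $[0,1]$, and*

$$\mathbb E|D(X)|+2B\mathcal R_n(\Pi)+B\sqrt{2\log(1/\delta)/n}\le\varepsilon\le\lambda/2.$$

*Then, with probability at least $1-\delta$:*

*(a) $\mathrm{FNA}(\hat\pi)\le\lambda$;*

*(b) for every $\kappa\ge1$ and every $\pi\in\Pi$ with $s_{\alpha,\beta}(\pi)\le\kappa\lambda$,*

$$R(\hat\pi)-R(0)\ge\frac{1-2\varepsilon/\lambda}{\kappa}\{R(\pi)-R(0)\}-2\sup_\Pi|\hat R-R|.$$

Taking $\kappa=1$ gives a regret bound. Moreover, any policy that is safe under all laws compatible with the data and Assumption 3.1 has $u(\pi)\le\lambda$, and hence $s(\pi)\le\sqrt m\lambda$. With the ideal weights, $\hat\pi$ therefore keeps at least a fraction $1/\sqrt m$ of the gain of every such policy in $\Pi$, up to estimation error. The corresponding guarantee for the union bound is $1/m$.

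## 7. Numerical Examples

We compare the three constraints by direct calculation in two populations without covariates. In each case we report the largest treatment probability allowed at $\lambda=0.05$.

**Population A** is that of Proposition 4.1 with $d=10$.

**Population B** has $m=100$ and independent $Y(0)$ and $Y(1)$. Under control, 80% of units fail every outcome. Under treatment, 80% pass every outcome. In each arm, the remaining units have independent fair coins as outcomes. Here $u_j=0.01$ and $v\le0.02$, so the choice $\theta=0.01$ gives $0.04(1-0.75^{100})=u\le s\le0.04$.

| Population | Constraint | Value | Fraction treated | True harm |
|---|---|---|---|---|
| A | Independence $u$ | 0.056 | 0.888 | 0.888 |
| A | Union bound | 1 | 0.050 | 0.050 |
| A | Proposed $s$ | 1 | 0.050 | 0.050 |
| B | Independence $u$ | 0.040 | 1 | 0.040 |
| B | Union bound | 1 | 0.050 | 0.002 |
| B | Proposed $s$ | 0.040 | 1 | 0.040 |

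The independence constraint is unsafe in A. The union bound needlessly withholds treatment from 95% of B. The proposed bound gives the largest safe policy in both.

## 8. Conclusion

With $m$ positively associated outcomes, the harm can exceed its independence value by a factor of order $\sqrt m$, and by no more. Two limitations remain. First, our optimality statements concern worst-case constants, and we do not claim that $s(x)$ is sharp for every pair of observed laws. Second, without exchangeability, the best constant relative to $u(x)$ is determined only within a factor of two. For binary outcomes it can exceed $(\sqrt m+1)/2$, since Proposition 4.1 gives the ratio $4/3$ at $m=2$. We leave open whether it is asymptotic to $\sqrt m/2$.

## A. Proofs in Section 4

In Appendices A and B we fix $x$ and omit it. Assumption 3.1 is equivalent to

$$\mathbb E[f(Y(0))g(Y(1))]\le\mathbb Ef(Y(0))\,\mathbb Eg(Y(1))\tag{2}$$

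for all bounded non-decreasing $f$ and non-increasing $g$. By integration over level sets, it suffices to check (2) for indicators.

**Proof of Proposition 4.1.** Let $\xi$ be uniform on $\{0,1\}^d$. Index the outcomes by $a\in\{0,1\}^d$, and put $Y_a(0)=\mathbb 1\{\xi\ge a\}$ and $Y_a(1)=\mathbb 1\{\xi\not\le a\}$. Both are non-decreasing in $\xi$. Every unit is harmed on the outcome $a=\xi$.

If $Y(1)$ is computed from an independent copy $\xi'$, harm occurs exactly when $\xi'\le a\le\xi$ for some $a$, that is, when $\xi'\le\xi$. This has probability $(3/4)^d$. ∎

**Proof of Proposition 4.2.** (a) Non-negative correlation gives $\mathbb P(Y_j(0)=1,Y_j(1)=0)\le u_j\le u$. Now sum over $j$.

(b) Let $\mathbf e_j$ be the $j$th unit vector, and let $\eta>0$ be small. Let $(Y(0),Y(1))$ equal

- $(\mathbf 1,\mathbf 1)$ or $(\mathbf 0,\mathbf 0)$, with probability $\eta$ each;
- $(\mathbf e_j,\mathbf 1-\mathbf e_j)$, with probability $\eta^2$ for each $j$;
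- $(\mathbf 0,\mathbf 1)$ otherwise.

For non-constant, non-decreasing Boolean $f$ and $g$, we have $\mathbb P(f(Y(0))=1)\,\mathbb P(g(Y(1))=0)\ge\eta^2$. The joint probability of these two events is $\eta^2$ times the number of $j$ with $f(\mathbf e_j)=1$ and $g(\mathbf 1-\mathbf e_j)=0$. This number is at most one when $f$ and $g$ are coordinates. It is also at most one when $f=g$, because $\mathbf e_k\le\mathbf 1-\mathbf e_j$ for $k\ne j$. So the stated covariances are non-negative.

Finally, $\mathrm{FNA}=m\eta^2$ and $u\le(\eta+m\eta^2)^2$. Let $\eta\to0$. ∎

## B. Proofs in Section 5

For binary outcomes, let $S=\{j:Y_j(0)=1\}$ and $F=\{j:Y_j(1)=0\}$. Harm is the event $S\cap F\neq\emptyset$.

### B.1. Proofs of Lemma 5.1, Theorem 5.2 and Remark 5.3

**Proof of Lemma 5.1.** Put $H_j=Y_j(0)\{1-Y_j(1)\}$, $W_0=\max_j\alpha_jY_j(0)$ and $W_1=\max_j\beta_j\{1-Y_j(1)\}$. If $H_j=1$, then $W_0W_1\ge\alpha_j\beta_j$. Therefore

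$$\max_jH_j\le W_0W_1+\sum_j(1-\alpha_j\beta_j)_+H_j.$$

Take expectations and apply (2) to each term. ∎

**Proof of Theorem 5.2.** (a) For binary outcomes,

$$M_0=\max_j(1-\mu_{1j})Y_j(0),\qquad M_1=\max_j\mu_{0j}\{1-Y_j(1)\}.$$

Lemma 5.1 with $\alpha_j=(1-\mu_{1j})/\sqrt\theta$ and $\beta_j=\mu_{0j}/\sqrt\theta$ thus gives $\mathrm{FNA}\le s$. The choice $\theta=\infty$ gives $s\le\sum_ju_j$. Since $y(1-y/\theta)_+\le\theta/4$ for $y\ge0$,

$$s\le\inf_{\theta>0}\{v^2/\theta+m\theta/4\}=\sqrt m\,v.$$

The last inequality follows from (1).

(b) The upper bounds follow from (a). For the lower bounds, let $\gamma=1/(\sqrt m+1)$, so that $1-\gamma=\gamma\sqrt m$. Let $0<\eta\le1/3$, and let $J$ be uniform on $[m]=\{1,\dots,m\}$. Generate one of four types of unit.

1. With probability $\eta$, $F=\emptyset$, and $S$ contains $J$ together with each other index independently with probability $\gamma$.
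2. With probability $\eta$, $S=\emptyset$, and $F$ equals $[m]$ with probability $\gamma$ and $\{J\}$ otherwise.
3. With probability $\eta^2$, $S=F=\{J\}$.
4. Otherwise, $S=F=\emptyset$.

To verify (2), let $\mathcal A$ and $\mathcal B$ be upward-closed families of subsets of $[m]$. We need

$$\mathbb P(S\in\mathcal A,F\in\mathcal B)\le\mathbb P(S\in\mathcal A)\,\mathbb P(F\in\mathcal B).$$

This is an equality if either family contains $\emptyset$. Otherwise the left side is $\eta^2k/m$, where $k$ is the number of singletons in $\mathcal A\cap\mathcal B$, and we may assume $k\ge1$. Every set that meets these $k$ indices lies in both families. Bernoulli's inequality gives $(1-\gamma)^k=(1+m^{-1/2})^{-k}\le\sqrt m/(\sqrt m+k)$. Hence

$$\mathbb P(S\in\mathcal A)\ge\eta\Big\{1-\Big(1-\frac km\Big)(1-\gamma)^k\Big\}\ge\frac{\eta k}{\gamma\sqrt m(\sqrt m+k)},$$

$$\mathbb P(F\in\mathcal B)\ge\eta\Big\{\gamma+(1-\gamma)\frac km\Big\}=\frac{\eta\gamma(\sqrt m+k)}{\sqrt m}.$$

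The product of these lower bounds is $\eta^2k/m$, as required.

A fixed index lies in a type 1 set $S$ with probability $1/\sqrt m$, and in a type 2 set $F$ with the same probability. Consequently,

$$\mathrm{FNA}=\eta^2,\qquad v_0=v_1=(\eta+\eta^2)\Big(\frac\eta{\sqrt m}+\frac{\eta^2}m\Big),\qquad u=2\gamma\eta^2+\frac{2\eta^3}{\sqrt m}+\frac{\eta^4}m.$$

As $\eta\to0$, we obtain $\mathrm{FNA}/v\to\sqrt m$ and $\mathrm{FNA}/u\to(\sqrt m+1)/2$.

(c) Taking $\eta=1/3$ gives $\mathrm{FNA}=1/9$ and $u\le25/(81\sqrt m)$. ∎

**Proof of Remark 5.3.** For $m=1$, take independent potential outcomes. For $m\ge2$, let $\xi_1,\dots,\xi_m$ be independent Bernoulli$(p)$ variables with $0<p<1$, and put

$$Y_j(0)=\xi_j,\qquad Y_j(1)=\max_{k\ne j}\xi_k.$$

Then $F=[m]$ if $\xi=\mathbf 0$, $F=\{j\}$ if $\xi=\mathbf e_j$, and $F=\emptyset$ otherwise. With $b=(1-p)^{m-1}$, it follows that

$$\mathrm{FNA}=mpb,\qquad v_0\le b,\qquad v_1=pb(1-p+mp),\qquad u\le b(1-p+mp^2).$$

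Thus $\mathrm{FNA}^2/v^2\ge m^2p/(1-p+mp)$, which tends to $m$ as $p\to1$. At $p=m^{-1/2}$, we have $\mathrm{FNA}/u\ge\sqrt m/(2-m^{-1/2})>\sqrt m/2$. ∎

### B.2. Proof of Theorem 5.5

The example in the proof of Theorem 5.2(b) is exchangeable in both arms, which proves optimality. For the inequality, the case $m=1$ is Theorem 5.2(a), so let $m\ge2$. The argument is symmetric in $S$ and $F$, so assume that $F$ is exchangeable.

Put $Q=\mathbb P(S\ne\emptyset)\,\mathbb P(F\ne\emptyset)$. If $Q=0$ there is no harm. Otherwise let

$$\sigma_0=\mathbb E[\,|S|/m\mid S\ne\emptyset],\qquad\sigma_1=\mathbb E[\,|F|/m\mid F\ne\emptyset],\qquad w=\sqrt{\sigma_0\sigma_1}\in[1/m,1].$$

By (2), $\mathrm{FNA}\le Q$. Since $\mathbb P(j\in F)$ does not depend on $j$, we also have $\mathrm{FNA}\le\sum_ju_j=Qmw^2$. Hence

$$\mathrm{FNA}\le Q\min\{1,mw^2\}.$$

Next we bound $u$ from below. Fix a set $S$ of size $k\ge1$ and an index $j\in S$, and let $F$ be a uniform set of size $\ell\ge1$. It avoids $j$ with probability $(m-\ell)/m$. Given this, a random element of $F$ is uniform on $[m]\setminus\{j\}$, so it lies outside $S$ with probability $(m-k)/(m-1)$. Therefore

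$$\mathbb P(S\cap F=\emptyset)\le\frac m{m-1}\Big(1-\frac km\Big)\Big(1-\frac\ell m\Big).$$

Average over independent non-empty $S$ and $F$, and use $(1-\sigma_0)(1-\sigma_1)\le(1-w)^2$. This gives

$$u\ge Q\,\phi(w),\qquad\phi(w)=1-\frac m{m-1}(1-w)^2.$$

It remains to show that $\min\{1,mw^2\}\le C\phi(w)$ with $C=(\sqrt m+1)/2$. On $[1/m,1]$ the function $\phi$ is increasing and concave, with $\phi(1/m)=1/m$ and $\phi(m^{-1/2})=1/C$. Monotonicity settles the case $w\ge m^{-1/2}$. On $[1/m,m^{-1/2}]$, the concave function $C\phi(w)-mw^2$ is non-negative at both endpoints, and hence throughout. ∎

### B.3. Proof of Theorem 5.6

**Step 1: two basic estimates.** Let $H$ be the harm event, and let $G_t(r)=\mathbb P(M_t>r)$. We claim that, for $r,r'\ge0$,

$$\mathbb P(H,\ M_0\le r,\ M_1\le r')\le mrr',\qquad\mathbb P(M_0>r,\ M_1>r')\le G_0(r)G_1(r').\tag{3}$$

The second inequality is (2), because $M_0$ is non-decreasing in $Y(0)$ and $M_1$ is non-increasing in $Y(1)$.

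For the first, fix $j$ and put $y^+=\sup\{y:b_j(y)\le r\}$ and $y^-=\inf\{y:a_j(y)\le r'\}$ in the extended real line. Continuity of measure gives $\mathbb P(Y_j(1)<y^+)\le r$ and $\mathbb P(Y_j(0)>y^-)\le r'$. If outcome $j$ is harmed while $M_0\le r$ and $M_1\le r'$, then

$$y^-\le Y_j(1)<Y_j(0)\le y^+.$$

So both $Y_j(1)<y^+$ and $Y_j(0)>y^-$ occur, which by (2) has probability at most $rr'$. Summing over $j$ proves (3).

**Step 2: a family of thresholds.** For $z>0$, let

$$r_t(z)=\min\{r\ge0:G_t(r)\le\sqrt m\,zr\}.$$

The minimum exists by right-continuity. The function $r_t$ is non-increasing, and $r_t(z)\le\min\{1,1/(\sqrt mz)\}$. For $r>0$, we have $r_t(z)>r$ exactly when $z<G_t(r)/(\sqrt mr)$. Hence

$$\int_0^\infty r_t(z)^2\,dz=\int_0^\infty2r\,\frac{G_t(r)}{\sqrt m\,r}\,dr=\frac{2v_t}{\sqrt m}.$$

By the Cauchy–Schwarz inequality, for every $\kappa>0$,

$$I(\kappa):=\int_0^\infty r_0(z)\,r_1(\kappa/z)\,\frac{dz}z\le\Big(\frac{2v_0}{\sqrt m}\Big)^{1/2}\Big(\frac{2v_1}{\kappa\sqrt m}\Big)^{1/2}=\frac{2v}{\sqrt{\kappa m}}.\tag{4}$$

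**Step 3: covering the harm event.** We use a randomly shifted geometric grid, a device familiar from online bidding (Chrobak et al., 2008). For $\zeta\in[0,4)$ and $k\in\mathbb Z$, put

$$z_k=e^{\zeta+4k},\qquad c_k=r_0(z_k),\qquad d_k=r_1(e^{-2}/z_k)=r_1(e^2/z_{k+1}).$$

We have $c_k\to0$ as $k\to\infty$, and $G_0(c_k)\le\sqrt mz_k\to0$ as $k\to-\infty$. Also, (3) with $(r,r')=(0,1)$ gives $\mathbb P(H,M_0=0)=0$. So almost every harmed unit satisfies $c_{k+1}<M_0\le c_k$ for some $k$.

Split these units according to whether $M_1\le d_k$. By (3) and the definition of $r_t$,

$$\mathrm{FNA}\le\sum_k\{mc_kd_k+G_0(c_{k+1})G_1(d_k)\}\le m\sum_k\{c_kd_k+e^2c_{k+1}d_k\}.$$

Averaging over uniform $\zeta$ and applying (4) yields

$$\mathrm{FNA}\le\frac m4\{I(e^{-2})+e^2I(e^2)\}\le\frac m4\cdot\frac{4ev}{\sqrt m}=e\sqrt m\,v.$$

Together with (1), this proves the upper bounds.

**Step 4: an auxiliary pair.** Fix $L>1$, $0<\iota<1$ and a small $\eta>0$. Let $E$ be standard exponential, let $U$ be uniform on $[0,L-\iota]$, and put $\nu=\eta^2e^{1-\iota-L}$. Let $(N_0,N_1)$ equal

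- $(\min\{E,L\},\ L+1)$ with probability $\eta$;
- $(-1,\ L-\min\{E,L\})$ with probability $\eta$;
- $(U+\iota,\ U)$ with probability $h=\nu(L-\iota)$;
- $(-1,\ L+1)$ otherwise.

To verify (2), it suffices to compare $\mathbb P(N_0>y,N_1<y')$ with the product of the marginal probabilities, since closed half-lines follow by limits. Equality holds if $y<-1$ or $y'>L+1$. Otherwise only the third type contributes to the joint probability, which vanishes unless $y<L$ and $y'>0$. Replacing $y$ by $\max\{y,0\}$ and $y'$ by $\min\{y',L\}$ leaves the joint probability unchanged and does not increase the product. After this replacement, the inequality $z_+\le e^{z-1}$ gives

$$\mathbb P(N_0>y,N_1<y')\le\nu(y'-y+\iota)_+\le\eta e^{-y}\cdot\eta e^{y'-L}\le\mathbb P(N_0>y)\,\mathbb P(N_1<y').$$

We have $\mathbb P(N_1<N_0)=h$. With $E'$ an independent copy of $E$, the independence value of this probability is

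$$q=\eta^2\,\mathbb P(E+E'>L)+O(\eta^3)=\eta^2(1+L)e^{-L}+O(\eta^3).$$

Thus $h/q\to e^{1-\iota}(L-\iota)/(1+L)$ as $\eta\to0$, and this limit can be made arbitrarily close to $e$.

**Step 5: optimality.** Let $(\tilde Y(0),\tilde Y(1))$ be the binary example in the proof of Theorem 5.2(b), independent of $(N_0,N_1)$. Define

$$Y_j(0)=\begin{cases}N_0,&\tilde Y_j(0)=1,\\-1,&\tilde Y_j(0)=0,\end{cases}\qquad Y_j(1)=\begin{cases}L+1,&\tilde Y_j(1)=1,\\N_1,&\tilde Y_j(1)=0.\end{cases}$$

Each $Y(t)$ is non-decreasing in $(\tilde Y(t),N_t)$. Applying (2) first to $\tilde Y$ given $(N_0,N_1)$, and then to $(N_0,N_1)$, shows that $Y$ satisfies (2).

Outcome $j$ is harmed exactly when $\tilde Y_j$ is harmed and $N_1<N_0$. So the FNA of the binary example is multiplied by $h$, and its independence value by $q$. Likewise, $M_0$ is multiplied by the function $y\mapsto\mathbb P(N_1<y)$ evaluated at $N_0$, and $M_1$ by $y\mapsto\mathbb P(N_0>y)$ evaluated at $N_1$. Both factors have mean $q$, so $v$ is multiplied by $q$. Both ratios in Theorem 5.2(b) are therefore multiplied by $h/q$, and letting $h/q\to e$ completes the proof. ∎

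## C. Proof of Theorem 6.1

Conditioning on $X$ gives

$$\mathbb E[\psi\mid X]=\langle\hat g_0,\hat g_1\rangle-\frac{1-\omega}{1-\hat\omega}\langle\Delta_0,\hat g_1\rangle-\frac\omega{\hat\omega}\langle\hat g_0,\Delta_1\rangle=\langle g_0,g_1\rangle+D(X).$$

Hence $|\mathbb E\hat s(\pi)-s_{\alpha,\beta}(\pi)|\le\mathbb E|D(X)|$ for every $\pi$.

Symmetrization and the contraction principle for multipliers bounded by $B$ (Ledoux & Talagrand, 1991) give $\mathbb E\sup_\Pi|\hat s-\mathbb E\hat s|\le2B\mathcal R_n(\Pi)$. Changing one observation changes this supremum by at most $2B/n$. By the bounded differences inequality (McDiarmid, 1989), it exceeds its mean by more than $B\sqrt{2\log(1/\delta)/n}$ with probability at most $\delta$. Thus, with probability at least $1-\delta$,

$$\sup_{\pi\in\Pi}|\hat s(\pi)-s_{\alpha,\beta}(\pi)|\le\varepsilon.$$

We work on this event.

(a) By Lemma 5.1, $\mathrm{FNA}(\hat\pi)\le s_{\alpha,\beta}(\hat\pi)\le\hat s(\hat\pi)+\varepsilon\le\lambda$.

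(b) Put $a=(1-2\varepsilon/\lambda)/\kappa\in[0,1]$. Then $a\pi\in\Pi$ and $\hat s(a\pi)\le a\kappa\lambda+\varepsilon=\lambda-\varepsilon$, so $a\pi$ is feasible. Therefore $\hat R(\hat\pi)\ge\hat R(a\pi)$, which gives

$$R(\hat\pi)\ge R(a\pi)-2\sup_\Pi|\hat R-R|.$$

Since $R$ is affine, $R(a\pi)-R(0)=a\{R(\pi)-R(0)\}$, and the claim follows. ∎
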